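\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}

\def \node {\mathcal N}
\def \generator {\mathcal G}
\def \load {\mathcal L}

\title{\LARGE \bf A Short Proof of Local Stability for\\ Decentralized Primary Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Low studied decentralized primary frequency control in a lossless network with constant voltage magnitudes and damping at every bus. They showed that the control preserves the local asymptotic stability of an equilibrium if the feedback gain of each generator is smaller than its damping. We give a short, self-contained proof. The open and closed loops are written as one mechanical system under two laws of friction, and a single use of the Cauchy--Schwarz inequality shows that the closed-loop law is dissipative. No Lyapunov weights have to be tuned, and no bound on line angles is assumed. The argument also covers gains equal to the damping and proves the converse: for such gains, the closed loop is asymptotically stable only if the open loop is.
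\end{abstract}

\section{INTRODUCTION}

When generation and demand in a power network fall out of balance, the frequency drifts, and primary control has a few seconds to arrest it. A controllable load can respond almost at once. A generator responds through a governor and a turbine, whose lags can turn a restoring action into a destabilizing one. One therefore wants to know when an operating point that is stable without control stays stable with it.

Zhao and Low \cite{ZL} answered this question for the structure preserving model of Bergen and Hill \cite{BH}. Their main result \cite[Thm.~2]{ZL} is that open-loop asymptotic stability implies closed-loop asymptotic stability if the gain $L_j$ of every generator is below its damping $D_j$. Their proof adds a quadratic form with unknown coefficients to the network energy, completes squares, and solves a three-parameter maximization to find the coefficients. For the positivity of the network energy it refers to \cite{BH}.

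Later treatments regard the network and the generators as interconnected input-output systems. Kasis, Devane and Lestas \cite{KDL} deduce passivity from an $\mathcal L_2$-gain bound. The simplest argument we know, and the closest to ours, is that of Monshizadeh and Lestas \cite[Prop.~5, Ex.~6]{ML}, for a model with constant-power loads. It proves one dissipation inequality for the network and another for each governor and turbine, and matches them through an intermediate gain. Both papers also give conditions that allow larger gains. However, both assume that all equilibrium line angles lie in $(-\pi/2,\pi/2)$. This is more restrictive than the hypothesis of \cite{ZL}; see \cite{Skar} and Section~\ref{sec:case}.

In this paper we do not split the system. We treat the valve position and the turbine power as two more velocities of a generator, with the time constants as their masses. If $L_j\le D_j$, everything in the loop other than the power flow then acts as friction. Whether friction brings a mechanical system to rest at a given point depends only on the potential energy, and closing the loop does not change the potential. This proves the theorem of \cite{ZL} and its converse together.

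The principle about friction is classical. It descends from the Lagrange--Dirichlet theorem and the work of Kelvin, Tait, Chetaev and Salvadori \cite[Ch.~III]{RHL}, and we prove the version we need by the usual invariance argument \cite{LaSalle}. The cyclic structure of the generator loop was exploited in \cite[Thm.~9]{ML}, following \cite{AS}. Our energy agrees, up to a weight, with the Lyapunov functions of \cite{ZL} and \cite[Ex.~6]{ML}. The contribution is the reduction of both loops to one system, and the shorter proof that results.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:design} the control. Section~\ref{sec:stability} contains the whole stability proof. Section~\ref{sec:case} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{POWER NETWORK MODEL}\label{sec:model}

We write $|y|$ for the Euclidean norm of a vector $y$, $y^T$ for its transpose, and $e$ for the first coordinate vector, so that $e=1$ in dimension one.

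The model is that of \cite{ZL}. The network is a connected, arbitrarily oriented graph $(\node,\mathcal E)$ whose buses are divided into generators $\generator$ and loads $\load$. Lines are lossless and voltage magnitudes are constant. With phase angles $\theta_j$, differences $\theta_{ij}:=\theta_i-\theta_j$ and constants $Y_{ij}>0$, the power leaving bus $j$ is
\[
F_j(\theta):=\sum_{k:(j,k)\in\mathcal E}Y_{jk}\sin\theta_{jk}-\sum_{i:(i,j)\in\mathcal E}Y_{ij}\sin\theta_{ij}.
\]
The frequency deviations $\omega_j$, valve positions $a_j$ and power injections $p_j$ obey
\begin{align}
\dot\theta_j&=\omega_j && j\in\node \label{eq:angle}\\
M_j\dot\omega_j&=p_j-D_j\omega_j-F_j(\theta) && j\in\node \label{eq:swing}\\
\tau_{g,j}\dot a_j&=p_j^c-a_j && j\in\generator \label{eq:gov}\\
\tau_{b,j}\dot p_j&=a_j-p_j && j\in\generator. \label{eq:turb}
\end{align}
Here $D_j>0$ at every bus, and $M_j,\tau_{g,j},\tau_{b,j}>0$ at generators. At loads $M_j=0$, so \eqref{eq:swing} is algebraic. The loop is closed by local feedback laws $u_j$:
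\begin{equation}\label{eq:feedback}
p_j^c=u_j(\omega_j)\ \ (j\in\generator),\qquad p_j=u_j(\omega_j)\ \ (j\in\load).
\end{equation}

\begin{Definition}
A \emph{closed-loop equilibrium} is a solution of \eqref{eq:angle}--\eqref{eq:feedback} in which all angles $\theta_j^*$ advance at one constant rate $\omega^*$, with $a_j^*=p_j^*$ for $j\in\generator$ and
\begin{equation}\label{eq:equil}
p_j^*=u_j(\omega^*)=D_j\omega^*+F_j(\theta^*)\qquad j\in\node.
\end{equation}
The corresponding \emph{open-loop equilibrium} is $(\theta^*,\omega^*)$, regarded as a solution of \eqref{eq:angle}--\eqref{eq:swing} with $p$ frozen at $p^*$.
\end{Definition}

As in \cite{ZL}, angle vectors that differ by a common shift are identified, and asymptotic stability is local. We do not assume uniqueness of solutions: stability and convergence refer to all solutions starting near the equilibrium.

\section{DECENTRALIZED PRIMARY FREQUENCY CONTROL}\label{sec:design}

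\subsection{Optimal Frequency Control Problem}

The feedback in \cite{ZL} is chosen so that its equilibria solve the \emph{optimal frequency control} (OFC) problem
\begin{align*}
\min_{p,d}\quad&\sum_{j\in\node}\Big(c_j(p_j)+\frac{d_j^2}{2D_j}\Big)\\
\text{subject to}\quad&\sum_{j\in\node}(p_j-d_j)=0,\quad \underline p_j\le p_j\le\overline p_j\ \ (j\in\node).
\end{align*}

\begin{Condition}\label{cond:cost}
Each cost $c_j$ is strictly convex and continuously differentiable on $[\underline p_j,\overline p_j]$.
\end{Condition}

\subsection{Frequency Feedback Control}

The law of \cite{ZL} is $(c_j')^{-1}(-\omega_j)$, saturated at the bounds. Equivalently,
\begin{equation}\label{eq:law}
u_j(\omega_j)=\operatorname*{arg\,min}_{\underline p_j\le p\le\overline p_j}\ \big(c_j(p)+\omega_j\,p\big).
\end{equation}
Since $c_j'$ is continuous and strictly increasing, $u_j$ is \emph{continuous and non-increasing}. The stability proof needs nothing else from this section. For completeness we include the optimality result \cite[Thm.~1]{ZL}, proved by the standard Lagrangian sufficiency argument.

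\begin{Theorem}\label{thm:opt}
Under Condition~\ref{cond:cost} and the law \eqref{eq:law}, every closed-loop equilibrium gives the unique solution $(p^*,d^*)$ of OFC, where $d_j^*:=D_j\omega^*$.
\end{Theorem}
\begin{proof}
The pair is feasible by \eqref{eq:equil}, since $\sum_jF_j=0$. On the feasible set the objective equals
\[
\sum_j\big(c_j(p_j)+\omega^*p_j\big)+\sum_j\Big(\frac{d_j^2}{2D_j}-\omega^*d_j\Big),
\]
and $p_j^*$ and $d_j^*$ uniquely minimize their respective terms.
\end{proof}

\section{STABILITY OF CLOSED-LOOP EQUILIBRIUM}\label{sec:stability}

Fix a closed-loop equilibrium. Let $\phi:=\theta-\theta^*$, taken modulo common shifts, and mark the deviations of other variables with a tilde. The potential energy of \cite{BH},
\[
U(\phi):=\sum_{(i,j)\in\mathcal E}Y_{ij}\int_0^{\phi_i-\phi_j}\!\big(\sin(\theta^*_{ij}+s)-\sin\theta^*_{ij}\big)\,ds,
\]
satisfies $U(0)=0$ and $\partial_jU(\phi)=F_j(\theta)-F_j(\theta^*)$.

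The rotor, governor and turbine of a generator are three first-order lags in a ring. We list their outputs, inputs and time constants as
\begin{align}
y_j&:=(D_j\tilde\omega_j,\ \tilde a_j,\ \tilde p_j)^T,\nonumber\\
g_j(y_j)&:=(\tilde p_j,\ \tilde u_j,\ \tilde a_j)^T,\label{eq:ring}\\
T_j&:=\operatorname{diag}(M_j/D_j,\ \tau_{g,j},\ \tau_{b,j}),\nonumber
\end{align}
where $\tilde u_j:=u_j(\omega^*+\tilde\omega_j)-u_j(\omega^*)$. At a load put $y_j:=D_j\tilde\omega_j$, $g_j(y_j):=\tilde u_j$ and $T_j:=0$. The closed loop then reads, at every bus,
\begin{equation}\label{eq:mech}
\dot\phi_j=\frac{e^Ty_j}{D_j},\qquad T_j\dot y_j=g_j(y_j)-y_j-\partial_jU(\phi)\,e.
\end{equation}
We think of $y_j$ as a velocity and of $g_j(y_j)-y_j$ as a friction force, and consider \eqref{eq:mech} for general maps $g_j$.

\begin{Definition}
A family $g=(g_j,\,j\in\node)$ of continuous maps with $g_j(0)=0$ is \emph{dissipative} if $g_j$ is non-increasing for $j\in\load$ and, for every $j\in\node$,
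\begin{equation}\label{eq:diss}
y_j^Tg_j(y_j)<|y_j|^2\quad\text{for all small }y_j\ne0.
\end{equation}
\end{Definition}

At a load, monotonicity already implies \eqref{eq:diss}. It also makes $y_j\mapsto y_j-g_j(y_j)$ a homeomorphism of $\mathbb R$, so \eqref{eq:mech} determines $y_j$ as a continuous function of $\phi$ that vanishes when $\partial_jU(\phi)=0$. Thus \eqref{eq:mech} is an ordinary differential equation with continuous right-hand side in the state $x:=(\phi,y_\generator)$, and the load variables tend to zero with $x$.

\begin{Lemma}\label{lem:friction}
Let $g$ be dissipative. The origin of \eqref{eq:mech} is asymptotically stable if and only if
\begin{equation}\label{eq:crit}
U(\phi)>0\ \text{ and }\ \nabla U(\phi)\ne0\quad\text{for all small }\phi\ne0.
\end{equation}
\end{Lemma}
\begin{proof}
Let $E(x):=U(\phi)+\sum_j y_j^TT_jy_j/(2D_j)$ be the total energy. Along \eqref{eq:mech} the terms containing $\partial_jU$ cancel, leaving
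\[
\dot E=\sum_{j\in\node}\frac{y_j^Tg_j(y_j)-|y_j|^2}{D_j}.
\]
So $E$ does not increase near the origin. If it is constant on a time interval, then $y\equiv0$ there, and by \eqref{eq:mech} the solution rests at a critical point of $U$.

Suppose the origin is asymptotically stable, and start from $(\phi,0)$ with $\phi\neq0$ small. Every such solution stays near the origin and converges to it, so none is at rest. Hence $\nabla U(\phi)\ne0$, and the initial energy $U(\phi)$ strictly exceeds the limiting energy $0$.

Conversely, suppose \eqref{eq:crit} holds, and let $B$ be any sufficiently small closed ball about the origin. Then $E>0$ on $B\setminus\{0\}$. A solution starting in $B$ with $E<\min_{\partial B}E$ never reaches $\partial B$, so it exists for all $t\geq0$ and stays in $B$. This proves stability. The shifts $t\mapsto x(n+t)$, $n=1,2,\dots$, of such a solution are bounded and uniformly Lipschitz on $[0,1]$. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly, and by continuity of the right-hand side the limit is a solution in $B$. Its energy is the constant $\lim_{t\to\infty}E(x(t))$. It therefore rests at a critical point of $U$, which is $0$ by \eqref{eq:crit}. Hence $E(x(t))\to0$, and so $x(t)\to0$.
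\end{proof}

Criterion \eqref{eq:crit} does not involve $g$. It remains to see that both loops are dissipative, which is where the gain bound enters.

\begin{Condition}\label{cond:gain}
For each $j\in\generator$ there is a constant $L_j\le D_j$ with $|u_j(\omega_j)-u_j(\omega^*)|\le L_j|\omega_j-\omega^*|$ for all $\omega_j$ near $\omega^*$.
\end{Condition}

\begin{Theorem}\label{thm:main}
Consider an equilibrium of \eqref{eq:angle}--\eqref{eq:feedback} under the law \eqref{eq:law}, and suppose Conditions~\ref{cond:cost} and~\ref{cond:gain} hold. This equilibrium is asymptotically stable if and only if the corresponding open-loop equilibrium is.
\end{Theorem}
\begin{proof}
At a generator, \eqref{eq:ring} shows that $g_j$ permutes the entries of $y_j$ and replaces $D_j\tilde\omega_j$ by $\tilde u_j$. For small $y_j$, Condition~\ref{cond:gain} thus gives $|g_j(y_j)|\le|y_j|$. By the Cauchy--Schwarz inequality, $y_j^Tg_j(y_j)<|y_j|^2$ unless $g_j(y_j)=y_j$, that is, unless
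\[
D_j\tilde\omega_j=\tilde p_j=\tilde a_j=\tilde u_j.
\]
Since $\tilde\omega_j\tilde u_j\le0$, this forces $y_j=0$. At a load, $g_j$ is non-increasing because $u_j$ is. So the closed-loop family is dissipative.

The family $g=0$ is also dissipative. For it, \eqref{eq:mech} is the open-loop system together with the decoupled, exponentially stable equations $\tau_{g,j}\dot{\tilde a}_j=-\tilde a_j$ and $\tau_{b,j}\dot{\tilde p}_j=-\tilde p_j$. By Lemma~\ref{lem:friction}, asymptotic stability of either loop is equivalent to \eqref{eq:crit}.
\end{proof}

The ``if'' part with $L_j<D_j$ is \cite[Thm.~2]{ZL}.

\begin{Remark}
The Lyapunov functions of \cite{ZL} and \cite[Prop.~5, Ex.~6]{ML} contain the term $\frac12\kappa_j(\tau_{g,j}\tilde a_j^2+\tau_{b,j}\tilde p_j^2)$. The maximization in \cite{ZL} leads to $\kappa_j=D_j/L_j^2$, and \cite{ML} takes $\kappa_j=D_j/\lambda_j^2$ with an auxiliary $\lambda_j\in(L_j,D_j)$. In $E$ the weight is $1/D_j$ whatever the controller, so one energy and one computation serve both loops. This removes the separate estimates for the subsystems and the step that matches them. It also removes the Hessian computation of \cite[Prop.~2]{ML} and its angle bound, because \eqref{eq:crit} is read off from the open-loop motion.
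\end{Remark}

\section{CASE STUDY}\label{sec:case}

A small example shows that the generality of the open-loop hypothesis matters. Take a triangle with generator $1$, loads $2$ and $3$, and $Y_{12}=Y_{23}=1$, $Y_{13}=1/4$. Let $\omega^*=0$ and $\theta_{12}^*=\theta_{23}^*=\pi/3$, so that $\theta^*_{13}=2\pi/3$. Put $p_j^*:=F_j(\theta^*)$ and $c_j(p):=(p-p_j^*)^2/(2L_j)$ with $0<L_j\le D_j$, and choose any bounds containing $p_j^*$. Then $u_j(\omega_j)$ is $p_j^*-L_j\omega_j$ saturated at the bounds, \eqref{eq:equil} holds, and both conditions are met.

In the coordinates $r=\phi_1-\phi_2$ and $s=\phi_2-\phi_3$, the Hessian form of $U$ at $0$ is
\[
\tfrac12r^2+\tfrac12s^2-\tfrac18(r+s)^2\ \ge\ \tfrac14(r^2+s^2).
\]
Hence \eqref{eq:crit} holds, and both loops are asymptotically stable for all inertias and time constants. Since $\theta_{13}^*>\pi/2$, this equilibrium violates the angle assumption of \cite{KDL,ML}.

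\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}

In the model of \cite{ZL}, when no generator's gain exceeds its damping, closing the primary control loop replaces one law of friction by another. The two loops then have the same locally asymptotically stable operating points, namely those where the potential has a strict local minimum that is an isolated critical point.

We have not tried to optimize the gain bound, which is known to be conservative under the angle assumption \cite{KDL,ML}. It would be useful to know the largest gain for which the equivalence in Theorem~\ref{thm:main} persists, and whether the reduction extends to models with varying voltage magnitudes.

\end{document}
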